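# The effect of overlap on parallel alternating two-stage methods for singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block two-stage methods with alternating inner iterations for consistent singular systems, in which each process works on its own enlarged block and the results are averaged with weights that are positive on the blocks. For an M-matrix with property c, nonsingular blocks and weak regular inner splittings, the shifted method converges for any fixed numbers of inner iterations. Our main result bounds the convergence factor $\gamma$ when the matrix is also irreducible and symmetric, and the local solves are exact or use symmetric Gauss–Seidel sweeps. Let $\tau=1/(1-\gamma)$, and let $\tau_0$ be the same quantity for a method without overlap whose relaxations are contained in those of the overlapping one. Then $\tau\le\tau_0/\kappa+O(\sqrt{\tau_0})$, where $\kappa$ is the least weight that a process gives to its own unknowns. The implied constant depends only on the shift and the smallest weight, and the factor $1/\kappa$ is attained. Without symmetry no such comparison holds: one overlapping unknown can raise $\tau$ from a constant to order $n^2$.

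## 1. Introduction

Let $A$ be a real $n\times n$ matrix, possibly singular, and let $b$ belong to its range. We wish to solve

$$Ax=b\tag{1}$$

with $r$ processes. Process $i$ is given an index set $\Omega_i$. These sets cover $\{1,\dots,n\}$ and may overlap. Throughout, the principal submatrices $M_i=A[\Omega_i]$ are assumed to be nonsingular.

Take two splittings $M_i=P_i-Q_i=R_i-S_i$, and let a hat denote extension by zeros to order $n$. At outer step $l$, process $i$ starts from $z^{(0)}=x^{(l)}$ and performs a fixed number $q(i)\ge1$ of alternating iterations

$$z^{(k+\frac12)}=z^{(k)}+\widehat{P_i^{-1}}\,(b-Az^{(k)}),\qquad z^{(k+1)}=z^{(k+\frac12)}+\widehat{R_i^{-1}}\,(b-Az^{(k+\frac12)}).\tag{2}$$

The result has the form $x^{(l)}+B_i(b-Ax^{(l)})$, where $B_i$ vanishes outside $\Omega_i\times\Omega_i$. The results are combined using diagonal weighting matrices such that

$$\sum_{i=1}^rE_i=I,\qquad (E_i)_{uu}\ge w>0\ \ (u\in\Omega_i),\qquad (E_i)_{uu}=0\ \ (u\notin\Omega_i).\tag{3}$$

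With a shift parameter $0<\delta<1$, the method reads

$$x^{(l+1)}=x^{(l)}+\delta\sum_{i=1}^rE_iB_i\,(b-Ax^{(l)}),\qquad l=0,1,\dots.\tag{4}$$

Its iteration matrix is $T_\delta=(1-\delta)I+\delta T$, where

$$T=\sum_{i=1}^rE_iK_i,\qquad K_i=I-B_iA.$$

Migallón, Migallón and Penadés [1] proved convergence of alternating two-stage methods for M-matrices with property c [1, Theorem 12]. They also treated symmetric semidefinite matrices, with scalar weights, disjoint blocks, or sufficiently many inner iterations [1, Theorems 15, 17 and 19]. In those theorems all processes share one outer splitting, and no rate is given. The overlapping algorithms tested in [1] are instead of type (4), with a different enlarged block on each process. The effect of overlap on the rate in the singular case is left there as an open question.

For nonsingular M-matrices that effect is described by comparison theorems [2–4], which rely on the convergence factor being a Perron root. In the singular case it is not, and the usual comparison of regular splittings fails [5]. Comparisons under additional cone or Hessenberg hypotheses are given in [6,7].

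Convergence for singular M-matrices has been studied for multisplittings in [8], for additive Schwarz iterations in [9], and for their restricted variant in [10]. The evidence in [9] that overlap improves the convergence factor is numerical. For symmetric $A$, the unweighted additive Schwarz operator is self-adjoint in the energy inner product, so a variational theory is available [11,12]. The weights in (4) destroy this self-adjointness. We know of no earlier bound comparing the convergence factor of (4) with that of the method without overlap for general singular symmetric M-matrices.

Section 2 collects the known facts that we need. In Section 3 we first extend the block Jacobi case of [1, Theorem 12(b)] to overlapping blocks (Theorem 2). We then prove the main result (Theorem 3), a bound on the convergence factor for irreducible symmetric M-matrices with symmetric inner sweeps. It is independent of $n$, of $r$ and of the numbers of inner iterations, except through an eigenvalue of a symmetric comparison problem. Its corollaries limit the loss that overlap can cause and, for exact local solves, quantify the gain. Theorem 4 gives a weaker bound for exact local solves without symmetry. Section 4 shows the sharpness of these results, and Section 5 concludes.

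## 2. Notation and preliminaries

Inequalities between matrices or vectors are entrywise, and $\preceq$ is the semidefinite order. We write $e=(1,\dots,1)^T$, $e_u$ for a coordinate vector, and $\mathcal N(A)$ for the null space. A matrix is *stochastic* if it is nonnegative with row sums one. An index set is *closed* for such a matrix if the rows indexed by the set vanish outside it.

An M-matrix is a matrix $A=sI-C$ with $C\ge O$, $s>0$ and $\rho(C)\le s$. It has *property c* if the powers of $C/s$ converge for some such representation. A splitting $M=P-Q$ is *weak regular* if $P^{-1}\ge O$ and $P^{-1}Q\ge O$. We put

$$\gamma(T)=\max\{|\lambda|:\lambda\in\sigma(T),\ \lambda\ne1\},\qquad \tau(T)=\frac1{1-\gamma(T)}.$$

For $\gamma$ near one, $\tau$ is essentially the asymptotic number of iterations needed to reduce the error by a fixed factor.

If $A[J]$ is nonsingular, let $F_J=\widehat{A[J]^{-1}}$ and $\Pi_J=I-F_JA$. To *relax* $J$ is to replace $z$ by $z+F_J(b-Az)$. The local solves are *exact* if $B_i=F_{\Omega_i}$.

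**Lemma 1** ([13]).

(a) *An M-matrix has property c if and only if its index is at most one.*

(b) *An irreducible singular M-matrix has zero as a simple eigenvalue, with a positive eigenvector. Its proper principal submatrices are nonsingular M-matrices.*

(c) *If $A$ is an M-matrix, $A[J']$ is nonsingular and $J\subset J'$, then $O\le F_J\le F_{J'}$. If $A$ is a nonsingular M-matrix, then $Av>0$ for some $v>0$.*

(d) *For a stochastic matrix, the algebraic and geometric multiplicities of the eigenvalue one both equal the number of minimal nonempty closed sets.*

**Theorem 1** ([14]). *If $M^{-1}\ge O$ and $M=P-Q=R-S$ are weak regular splittings, then $\rho(R^{-1}SP^{-1}Q)<1$.*

For an M-matrix, $\Pi_J\ge O$, and the columns of $\Pi_J$ indexed by $J$ vanish. If $Ae=0$, then $\Pi_J$ is stochastic. This gives a maximum principle: if $Ay$ vanishes on $J$, then $y=\Pi_Jy$, so $\|y\|_\infty$ is attained outside $J$.

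Replacing $A$ by $D_1AD_2$, with $D_1,D_2$ positive diagonal matrices and the splittings scaled accordingly, replaces $T$ by $D_2^{-1}TD_2$. An irreducible singular M-matrix can therefore be normalized so that $Ae=0$. Taking $D_1=D_2$ preserves symmetry. For the same reason, bounds for symmetric matrices apply to reversible Markov chains.

## 3. Convergence

We begin with general M-matrices. The first lemma shows that, for exact solves, the local corrections cannot cancel in the average.

**Lemma 2.** *Let $A$ be an irreducible singular M-matrix with $Ae=0$, and let $\bar T=\sum_iE_i\Pi_{\Omega_i}$. Then, for every real $x$ and every $i$,*

$$\|x-\Pi_{\Omega_i}x\|_\infty\le w^{-1}\|x-\bar Tx\|_\infty .$$

**Proof.** Put $y_i=\Pi_{\Omega_i}x$ and $\eta=\|x-\bar Tx\|_\infty$. Let $\Delta$ be the maximum of $|(y_i-y_j)_u|$ over all $i,j$ and $u\in\Omega_i\cap\Omega_j$. For $u\in\Omega_j$, (3) gives $|(\bar Tx-y_j)_u|\le(1-w)\Delta$. Since $y_j=x$ outside $\Omega_j$,

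$$\|x-y_j\|_\infty\le\eta+(1-w)\Delta.\tag{5}$$

At any index outside $\Omega_i\cap\Omega_j$, one of $y_i,y_j$ agrees with $x$. Hence $|y_i-y_j|$ is bounded there by the right side of (5). On $\Omega_i\cap\Omega_j$ we have $A(y_i-y_j)=0$, so the maximum principle yields $\Delta\le\eta+(1-w)\Delta$. Thus $\Delta\le\eta/w$, and (5) gives the claim. $\square$

**Theorem 2.** *Let $A$ be an M-matrix with property c, let the splittings $M_i=P_i-Q_i=R_i-S_i$ be weak regular, and let the weights satisfy (3). Then, for any $q(i)\ge1$ and $0<\delta<1$, method (4) converges to a solution of (1) from every initial vector.*

**Proof.** Each half step of (2) has a nonnegative iteration matrix, so $K_i\ge O$ and $B_i\ge O$. Moreover,

$$B_i[\Omega_i]=(I-H_i)M_i^{-1},\qquad H_i=(R_i^{-1}S_iP_i^{-1}Q_i)^{q(i)}\ge O,$$

and $\rho(H_i)<1$ by Theorem 1. Consequently $B_i[\Omega_i]$ is nonsingular, $B_i\le F_{\Omega_i}$, and $K_i^k\to\Pi_{\Omega_i}$ as $k\to\infty$.

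Permute $A$ to block triangular form with irreducible diagonal blocks $A[C]$. The matrices $F_{\Omega_i}$ have the same block triangular form. So do the $B_i$, because $O\le B_i\le F_{\Omega_i}$. Hence $T$ is block triangular, with

$$T[C]=I-\sum_iE_i[C]B_i[C]A[C].$$

Suppose that $A[C]$ is nonsingular, and choose $v>0$ with $A[C]v>0$. The rows of $B_i[C]$ indexed by $\Omega_i\cap C$ are nonzero. Therefore $T[C]v<v$, and $\rho(T[C])<1$.

Suppose that $A[C]$ is singular, and normalize it so that $A[C]e=0$. Then $T[C]$ is stochastic. By (3), a set closed for $T[C]$ is closed for every $K_i[C]$. It is then closed for the limits $\Pi_{\Omega_i}[C]$, and so for $\bar T[C]$. Lemma 2, applied to $A[C]$ and the sets $\Omega_i\cap C$, shows that every fixed vector of $\bar T[C]$ is a null vector of $A[C]$. By Lemma 1(b) and (d), $\bar T[C]$ cannot have two disjoint nonempty closed sets. Neither can $T[C]$, so one is a simple eigenvalue of $T[C]$.

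It follows that $\rho(T)\le1$, and that the algebraic multiplicity of the eigenvalue one is the number of singular blocks $A[C]$. By Lemma 1(a) and (b), this number is $\dim\mathcal N(A)$. Since $\mathcal N(A)\subset\mathcal N(I-T)$, the two spaces coincide and the eigenvalue is semisimple. All other eigenvalues of $T_\delta$ lie in the open unit disc. Thus the error converges to a vector in $\mathcal N(A)$. $\square$

We now turn to the rate of convergence for symmetric matrices.

**Definition 1.** Process $i$ uses *symmetric sweeps* if it obtains $B_i$ by successively relaxing sets $J_1,\dots,J_{2k}$ whose union is $\Omega_i$ and which satisfy $J_{2k+1-j}=J_j$.

Any number of point or block symmetric Gauss–Seidel iterations in (2) is of this kind, and so is an exact solve. The diagonal blocks may also be treated by point Gauss–Seidel sweeps, provided that these run backwards during the backward half step.

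Let $A$ be a symmetric M-matrix. With symmetric sweeps, $B_i\ge O$ and $K_i\ge O$. Also $B_i[\Omega_i]=(I-ZZ^*)M_i^{-1}$, where $Z$ is a product of $M_i$-orthogonal projections and $Z^*$ is its $M_i$-adjoint. Since the relaxed sets cover $\Omega_i$, we have $\|Z\|_{M_i}<1$. Hence $B_i[\Omega_i]$ is symmetric positive definite.

The next lemma is the key estimate. Its constant does not depend on the number of relaxations. Inequality (8) in the proof is a martingale Carleson embedding, which we prove by the Bellman function method; see [15].

**Lemma 3.** *Let $A$ be a symmetric irreducible singular M-matrix with $n\ge2$ and $Ae=0$, and let $0<\omega\le1$. Let $F_1,\dots,F_{2k}$ be matrices of the form $\omega a_{uu}^{-1}e_ue_u^T$, with $F_{2k+1-j}=F_j$. Put*

$$L_j=I-F_jA,\qquad Z_j=L_1\cdots L_{j-1},\qquad B=\sum_{j=1}^{2k}Z_jF_j,\qquad K=Z_{2k+1}=I-BA.$$

*If $\nu\ge0$ and $B\nu\le e$, then for every $x\in\mathbb C^n$*

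$$\sum_{u,v}\nu_uB_{uv}\nu_v|x_u-x_v|^2\le8\sum_{u,v}\nu_uK_{uv}|x_u-x_v|^2 .$$

**Proof.** The matrices $L_j$ are stochastic. For $1\le j\le k+1$, let

$$B^{(j)}=\sum_{l=j}^{2k+1-j}L_j\cdots L_{l-1}F_l,$$

so that $B^{(1)}=B$ and $B^{(k+1)}=O$. Separating the first and last terms gives

$$B^{(j)}=F_j+L_jB^{(j+1)}+L_j(I-B^{(j+1)}A)F_j=C_j+L_jB^{(j+1)}L_j^T,$$

where $C_j=(2-\omega)F_j$ is diagonal. Hence every $B^{(j)}$ is symmetric, and

$$B=\sum_{j=1}^kZ_jC_jZ_j^T.\tag{6}$$

Define the nonnegative vectors $\nu^{(j)}=Z_j^T\nu$, $d_j=C_j\nu^{(j)}$ and $p_j=B^{(j)}\nu^{(j)}$. The recurrence for $B^{(j)}$ gives $p_j=d_j+L_jp_{j+1}$. By symmetry,

$$p_j=B^{(j)T}\nu^{(j)}=\sum_{l=j}^{2k+1-j}F_l\nu^{(l)}\le\sum_{l=1}^{2k}F_l\nu^{(l)}=B\nu\le e.\tag{7}$$

Let $y_j=L_j\cdots L_{2k}x$, so that $y_j=L_jy_{j+1}$. Fix $c\in\mathbb C$. With all operations on vectors taken entrywise, put $\varphi_j=|c-y_j|^2/(1+p_j)$. The function $(y,p)\mapsto|y|^2/(1+p)$ is convex for $p\ge0$. Jensen's inequality and (7) give

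$$L_j\varphi_{j+1}\ge\frac{|c-y_j|^2}{1+p_j-d_j}\ge\varphi_j+\tfrac14d_j|c-y_j|^2 .$$

Multiply by $Z_j$ and sum over $j\le k$. Using $p_{k+1}=0$ and Jensen's inequality once more, we obtain

$$\sum_{j=1}^kZ_j\big(d_j|c-y_j|^2\big)\le4Z_{k+1}|c-y_{k+1}|^2\le4K|c-x|^2.\tag{8}$$

For nonnegative numbers $\beta_u$ and any $y\in\mathbb C$,

$$\sum_{u,v}\beta_u\beta_v|x_u-x_v|^2\le2\Big(\sum_v\beta_v\Big)\sum_u\beta_u|x_u-y|^2 .$$

For each $j\le k$ and each index $t$, apply this with $\beta_u=\nu_u(Z_j)_{ut}$ and $y=(y_j)_t$. In view of (6),

$$\sum_{u,v}\nu_uB_{uv}\nu_v|x_u-x_v|^2\le2\sum_u\nu_u\sum_{j=1}^k\sum_t(Z_j)_{ut}(d_j)_t\,|x_u-(y_j)_t|^2 .$$

Entry $u$ of (8), with $c=x_u$, bounds the inner double sum by $4\sum_vK_{uv}|x_u-x_v|^2$. $\square$

**Theorem 3.** *Let $A$ be a symmetric irreducible singular M-matrix. Let every process use symmetric sweeps, and let the weights satisfy (3). Let $G$ be any symmetric positive definite matrix such that, entrywise,*

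$$O\le G\le\sum_{i=1}^rE_i^{1/2}B_iE_i^{1/2},\tag{9}$$

*and let $g$ be the smallest positive eigenvalue of $GA$. Then one is a simple eigenvalue of $T$, and every other eigenvalue $1-\mu$ satisfies*

$$\operatorname{Re}\mu\ge g\Big(1-4\sqrt{\operatorname{Re}\mu/w}\Big),\qquad|\operatorname{Im}\mu|\le4|\mu|\sqrt{\operatorname{Re}\mu/w}.\tag{10}$$

*For $0<\delta<1$, method (4) converges to a solution of (1) from every initial vector, and*

$$\tau(T_\delta)\le\frac1\delta\Big(\frac1{\sqrt g}+\frac4{\sqrt w}\Big)^2+\frac{17}{(1-\delta)w}.\tag{11}$$

**Proof.** Normalize $A$ by a diagonal congruence so that $Ae=0$, and scale $G$ in the same way as the $B_i$. Then $T$ is stochastic. In Steps 1–4 we assume that each $B_i$ is as in Lemma 3, with $\omega<1$ and with the relaxed indices forming $\Omega_i$. Step 5 removes this assumption.

*Step 1: a partition of unity.* Every $L_j$ has a positive diagonal, and every index is relaxed. Hence $T_{uv}>0$ whenever $a_{uv}\ne0$, and $T$ is irreducible. Choose $\nu>0$ with $T^T\nu=\nu$. Since $I-T^T=A\sum_iB_iE_i$, we can scale $\nu$ so that

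$$\sum_iB_iE_i\nu=e.\tag{12}$$

(Partitions of unity built from local solves in this way also occur as energy minimizing bases in multigrid [16].) Write $W=\operatorname{Diag}(\nu)$, $\langle x,y\rangle=y^HWx$ and $\|x\|^2=\langle x,x\rangle$.

*Step 2: a Poincaré inequality.* Let $z$ be real, and write $E_i(u)=(E_i)_{uu}$. We have

$$2\sqrt{E_i(u)E_i(v)}\,|z_uz_v|\le E_i(v)z_u^2+E_i(u)z_v^2 .$$

Together with (9), (12) and the symmetry of $B_i$, this gives

$$z^TWGWz\le\sum_u\nu_uz_u^2\sum_i(B_iE_i\nu)_u=z^TWz.$$

Thus $W\preceq G^{-1}$. By the variational characterization of $g$, every $f\in\mathbb C^n$ satisfies

$$f^HAf\ge g\min_c\,(f-ce)^HG^{-1}(f-ce)\ge g\min_c\|f-ce\|^2.\tag{13}$$

*Step 3: smoothing an eigenvector.* Let $1-\mu\ne1$ be an eigenvalue of $T$. Choose $x$ with $T^TWx=(1-\mu)Wx$ and $\|x\|=1$. Then $\langle x,e\rangle=0$, and expanding the square shows that

$$\sum_{u,v}\nu_uT_{uv}|x_u-x_v|^2=2\operatorname{Re}\mu.\tag{14}$$

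Put $f=\sum_iB_iE_iWx$, so that

$$Af=\mu Wx.\tag{15}$$

By (12), each $f_v$ is a convex combination of the entries of $x$. Let $\nu^i=E_i\nu$. Then $B_i\nu^i\le e$, and $\nu\le\nu^i/w$ on $\Omega_i$. Jensen's inequality, Lemma 3 and (14) give

$$\begin{aligned}\|x-f\|^2&\le\sum_i\sum_{u,v}\nu_v(B_i)_{vu}\nu^i_u|x_u-x_v|^2\\&\le\frac1w\sum_i\sum_{u,v}\nu^i_v(B_i)_{vu}\nu^i_u|x_u-x_v|^2\\&\le\frac8w\sum_i\sum_{u,v}\nu^i_u(K_i)_{uv}|x_u-x_v|^2=\frac{16\operatorname{Re}\mu}{w}.\end{aligned}$$

*Step 4: locating the eigenvalue.* Put $\varepsilon=4\sqrt{\operatorname{Re}\mu/w}$. If $\varepsilon\ge1$, (10) is trivial, so let $\varepsilon<1$. The number $\zeta=\langle x,f\rangle$ satisfies $|1-\zeta|\le\varepsilon$. Since $\zeta=\langle x,f-ce\rangle$ for every $c$, we also have $|\zeta|\le\min_c\|f-ce\|$. By (13) and (15),

$$\mu\zeta=f^HAf\ge g|\zeta|^2 .$$

Hence $\mu=g'\bar\zeta$ for some real $g'\ge g$. Therefore $\operatorname{Re}\mu\ge g(1-\varepsilon)$ and $|\operatorname{Im}\mu|/|\mu|=|\operatorname{Im}\zeta|/|\zeta|\le\varepsilon$. This proves (10).

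*Step 5: general symmetric sweeps.* In the first half of each list, replace the relaxation of each set $J$ by $N$ cyclic sweeps of point relaxations over $J$, with $\omega=1-1/N$. Use the mirror image in the second half. The iteration matrix of one such sweep tends to a Gauss–Seidel matrix of $A[J]$, whose energy norm is less than one. The $N$ sweeps therefore tend to the exact relaxation of $J$ as $N\to\infty$.

Thus the resulting matrices tend to $B_i$ and $T$, and they satisfy (9) with $\theta_NG$ in place of $G$, for some $\theta_N\to1$. By continuity of eigenvalues, (10) holds for the $n-1$ eigenvalues of $T$ that remain after one copy of the eigenvalue one is removed. Since (10) excludes $\mu=0$, that eigenvalue is simple.

*Step 6: the shift.* Put $a=\operatorname{Re}\mu>0$. The first inequality in (10) says that $a/g+4\sqrt{a/w}\ge1$. It follows that $\sqrt{a/g}+4\sqrt{a/w}\ge1$, that is,

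$$1/a\le(g^{-1/2}+4w^{-1/2})^2.$$

Since $|1-\mu|\le1$, we have $|\mu|^2\le2a$. The second inequality in (10) then gives

$$|\mu|^2\le a^2+32a^2/w\le33a^2/w.$$

So $\theta=\delta|\mu|^2/(2a)$ satisfies $\theta\le\delta$ and $\theta\le17\delta a/w$. Finally, $1-|1-\delta\mu|^2=2\delta a(1-\theta)>0$, whence

$$\frac1{1-|1-\delta\mu|}\le\frac1{\delta a(1-\theta)}=\frac1{\delta a}+\frac{\theta}{\delta a(1-\theta)}\le\frac1{\delta a}+\frac{17}{(1-\delta)w}.$$

This proves (11). Convergence to a solution follows because $\mathcal N(I-T)=\mathcal N(A)$. $\square$

The choice $G=w\sum_iB_i$ is always admissible. Every lower bound for the smallest positive eigenvalue of the additive Schwarz operator $\sum_iB_iA$ therefore gives a rate for (4). Other choices of $G$ give the next two corollaries.

From now on, $V_1,\dots,V_r$ is a partition of the indices with $V_i\subset\Omega_i$, and

$$\kappa=\min_i\min_{u\in V_i}(E_i)_{uu}\ge w.$$

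A superscript $0$ refers to a method without overlap on the sets $V_i$. We say that its sweeps are *contained* in those of the overlapping method if, for each $i$, its list $J^0_1,J^0_2,\dots$ satisfies $J_t^0\subset J_{j_t}$ for some $j_1<j_2<\cdots$. This holds when the overlapping method solves exactly. It also holds when the overlapping method adds indices or blocks to each sweep, keeps the order of the old ones, and performs at least as many sweeps.

**Corollary 1.** *Let $A$ be a symmetric irreducible singular M-matrix, and let (3) hold. Let both methods use symmetric sweeps, those without overlap being contained in those with overlap. With $\tau_0=\tau(T^0_\delta)$,*

$$\tau(T_\delta)\le\Big(\sqrt{\frac{\tau_0}{\kappa}}+\frac4{\sqrt{\delta w}}\Big)^2+\frac{17}{(1-\delta)w}.\tag{16}$$

*Suppose further that each index lies in at most $m$ sets $\Omega_i$. If process $i$ gives weight $w=\tau_0^{-1/3}/m$ to each index of $\Omega_i\setminus V_i$, then*

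$$\tau(T_\delta)\le\tau_0+C\tau_0^{2/3},$$

*where $C$ depends only on $m$ and $\delta$.*

**Proof.** We first show that $B_i^0\le B_i$. Insert empty sets into the shorter list so that $J_j^0\subset J_j$ for all $j$. Apply both lists to the zero vector with a right-hand side $b\ge0$. The residuals stay nonnegative, since relaxing $J$ multiplies the residual by $\Pi_J^T\ge O$. If the current vectors satisfy $z^0\le z$, then

$$z^0+F_{J_j^0}(b-Az^0)\le z+F_{J_j^0}(b-Az)\le z+F_{J_j}(b-Az).$$

By induction $B_i^0b\le B_ib$, as claimed.

Hence $G=\kappa\sum_iB_i^0$ satisfies (9), and $GA=\kappa(I-T^0)$. The number $1-\delta g/\kappa$ is an eigenvalue of $T_\delta^0$, so $1/(\delta g)\le\tau_0/\kappa$. Now (16) follows from (11).

For the stated weights, $\kappa\ge1/m\ge w$ and $1-\kappa\le\tau_0^{-1/3}$. Thus $1/\kappa\le1+m\tau_0^{-1/3}$, and expanding (16) gives the last bound. $\square$

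When at most two blocks meet at any index and their results are averaged equally, (16) gives $\tau(T_\delta)\le2\tau_0+O(\sqrt{\tau_0})$. The following corollary measures the gain from wide overlap. Its proof uses the standard cut-off argument of Schwarz theory [12].

**Corollary 2.** *Let $A$ be a symmetric irreducible singular M-matrix with diagonal part $D$, and let $g_D$ be the smallest positive eigenvalue of $D^{-1}A$. Let the local solves be exact and let (3) hold. If each $\Omega_i$ contains all indices within distance $s$ of $V_i$ in the graph of $A$, then*

$$\tau(T_\delta)\le C\Big(1+\frac1{(s+1)^2g_D}\Big),$$

*where $C$ depends only on $w$ and $\delta$.*

**Proof.** Normalize $A$ so that $Ae=0$. Let $G$ be block diagonal with blocks $\kappa F_{\Omega_i}[V_i]$; it satisfies (9). Put

$$\psi_i(u)=\max\{0,\,1-\operatorname{dist}(u,V_i)/(s+1)\}.$$

The entrywise product $\psi_iz$ agrees with $z$ on $V_i$ and vanishes outside $\Omega_i$. The inverse of $F_{\Omega_i}[V_i]$ is a Schur complement of $M_i$, so its minimum property gives, for real $z$,

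$$\kappa\,z^TG^{-1}z\le\sum_i(\psi_iz)^TA(\psi_iz).$$

On an edge $\{u,v\}$,

$$(\psi_i(u)z_u-\psi_i(v)z_v)^2\le2(z_u-z_v)^2+\frac{z_u^2+z_v^2}{(s+1)^2}.$$

By (3), the left side is nonzero for at most $2/w$ values of $i$. Multiplying by $-a_{uv}$ and summing over the edges yields

$$\kappa\,z^TG^{-1}z\le\frac2w\Big(2z^TAz+\frac{z^TDz}{(s+1)^2}\Big).$$

After subtracting a multiple of $e$ from $z$, we have $z^TDz\le z^TAz/g_D$. Therefore

$$\frac1g\le\frac2{\kappa w}\Big(2+\frac1{(s+1)^2g_D}\Big),$$

and (11) completes the proof. $\square$

Without symmetry a quadratic bound remains, in terms of the time that the method without overlap needs to halve every error. Write $\operatorname{osc}x=\max_ux_u-\min_ux_u$.

**Theorem 4.** *Let $A$ be an irreducible singular M-matrix with $Ae=0$. Let both methods use exact local solves, and let (3) hold. If $\operatorname{osc}((T_\delta^0)^\ell x)\le\frac12\operatorname{osc}x$ for all real $x$, then*

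$$\tau(T_\delta)\le\frac{128\,\delta\,\ell^2}{(1-\delta)w^2}.$$

**Proof.** Since $V_i\subset\Omega_i$, we have $x-\Pi_{V_i}x=(I-\Pi_{V_i})(x-\Pi_{\Omega_i}x)$. Lemma 2 then gives $\|x-T^0x\|_\infty\le2\|x-Tx\|_\infty/w$. By the hypothesis and telescoping,

$$\operatorname{osc}x\le2\operatorname{osc}\big(x-(T^0_\delta)^\ell x\big)\le4\delta\ell\,\|x-T^0x\|_\infty\le\frac{8\delta\ell}{w}\|x-Tx\|_\infty .$$

Let $Tz=(1-\mu)z$ with $\mu\ne0$, scaled so that $z_u=\|z\|_\infty=1$ for some $u$. A stationary probability vector of $T$ annihilates $z$, so $x=\operatorname{Re}z$ has $\operatorname{osc}x\ge1$. Since $\|x-Tx\|_\infty\le|\mu|$, we obtain $|\mu|\ge w/(8\delta\ell)$. Finally, $|\mu|^2\le2\operatorname{Re}\mu$ gives

$$1-|1-\delta\mu|\ge\tfrac12(1-|1-\delta\mu|^2)\ge\tfrac12\delta(1-\delta)|\mu|^2.\qquad\square$$

## 4. Examples and sharpness of the results

In all the examples the local solves are exact and $\delta\in(0,1)$ is fixed.

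**Example 1 (overlap accelerates).** Let $A$ be the Laplacian of a cycle with $n=rs\ge6$ vertices, where $r\ge4$. Let the $V_i$ be arcs of length $s$, enlarge them by $s$ vertices on each side, and use weights $1/3$. Since $g_D=1-\cos(2\pi/n)$, Corollary 2 gives $\tau(T_\delta)=O(n^2/s^2)$.

Let $M$ be the block diagonal part of $A$ for the sets $V_i$, and let $z_u=\exp(2\pi\mathrm iu/n)$. Then $e^TMz=0$, $z^HAz\le4\pi^2/n$ and $z^HMz\ge2r\cos(2\pi/n)\ge r$. Hence $\tau_0\ge n^2/(4\pi^2\delta s)$. Overlap gains at least a factor of order $s$.

**Example 2 (the factor $1/\kappa$ is attained).** Let $A$ be the Laplacian of a weighted cycle $u_1,v_1,\dots,u_r,v_r$, with $r\ge5$. The edges $u_jv_j$ have weight $1/\eta$, and the edges $v_ju_{j+1}$ have weight one. Take

$$V_j=\{u_j,v_j\},\qquad\Omega_j=V_j\cup\{u_{j+2},v_{j-2}\},\qquad\kappa=w=\tfrac12.$$

The added vertices are isolated in $\Omega_j$, so $T$ is the mean of $T^0$ and the point Jacobi matrix. As $\eta\to0$, the latter tends to the permutation exchanging $u_j$ and $v_j$. Rows $u_j$ and $v_j$ of $T^0$ tend to $\frac12(e_{v_{j-1}}+e_{u_{j+1}})^T$.

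The limit of $T^0$ has eigenvalues $0$ and $\cos(2\pi k/r)$, and the limit of $T$ has the eigenvalue $\frac12(1+\cos(2\pi/r))$. For large $r$ it follows that

$$\lim_{\eta\to0}\tau_0=\frac1{\delta(1-\cos(2\pi/r))},\qquad\liminf_{\eta\to0}\frac{\tau(T_\delta)}{\tau_0}\ge2=\frac1\kappa.$$

**Example 3 (the weights must be positive).** Let $A$ be the Laplacian of the cycle of length four, with $V_i=\{i\}$ and $\Omega_i=\{i-1,i,i+1\}$. Let $E_i$ have entries $w,1-2w,w$ on $\Omega_i$, where $w\le1/3$. Row $u$ of $T$ is

$$(1-2w)e_{u+2}^T+w(e_{u-1}+e_{u+1})^T.$$

The vector with entries $(-1)^u$ has eigenvalue $1-4w$, so $\tau(T_\delta)\ge1/(4\delta w)$, whereas $\tau_0$ does not depend on $w$. A term of order $1/w$ in (16) is therefore necessary.

For $w=0$, which is the restricted additive Schwarz method [17], this vector is a fixed point of $T$ outside $\mathcal N(A)$. Thus Theorem 2 fails if zero weights are allowed on the blocks.

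**Example 4 (symmetry cannot be dropped).** Let $n\ge4$ and $0<p<1$. Let $A=I-P$, where the nonzero entries of $P$ are

$$P_{u,u+1}=1\ \ (u<n),\qquad P_{n,1}=p,\qquad P_{n,n-1}=1-p.$$

With $V_i=\{i\}$ we have $T^0=P$. As $p\to0$, its eigenvalues tend to $1,-1,0,\dots,0$. Hence $\tau_0\to1/\min\{\delta,2(1-\delta)\}$, independently of $n$.

Enlarge only one block, taking $\Omega_{n-1}=\{n-1,n\}$, and average equally at index $n$. The last column of $T$ is zero, and its leading block of order $n-1$ is a cyclic permutation. So $\exp(2\pi\mathrm i/(n-1))$ is an eigenvalue of $T$, and for every $p$

$$\tau(T_\delta)\ge\frac{(n-1)^2}{4\pi^2\delta(1-\delta)}.$$

No bound for $\tau(T_\delta)$ in terms of $\tau_0$, $w$ and $\delta$ alone can therefore hold for nonsymmetric matrices.

For $p=0$, the Markov chain with matrix $T^0_\delta$ reaches $\{n-1,n\}$ within mean time $n/\delta$, and there forgets its position at the geometric rate $|1-2\delta|$. Hence some $\ell=O(n)$ reduces every oscillation by a factor of four. By continuity, the hypothesis of Theorem 4 holds with this $\ell$ for small $p$. The exponent two in Theorem 4 is thus optimal.

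## 5. Conclusions

For M-matrices with property c, the shifted alternating two-stage method converges with overlapping nonsingular blocks, weak regular inner splittings and weights positive on the blocks.

For irreducible symmetric M-matrices and symmetric sweeps, its convergence factor is controlled by a symmetric eigenvalue problem, although the weighted iteration is not self-adjoint. In this class, enlarging the sweeps by overlap costs at most the sharp factor $1/\kappa$, up to lower order terms. A suitable choice of weights removes that factor asymptotically, and with exact solves wide overlap gives a provable acceleration. For nonsymmetric matrices overlap can be arbitrarily harmful to the convergence factor, within the quadratic bound of Theorem 4 for exact solves.

Our rate estimates assume fixed numbers of inner iterations. They do not cover inner sweeps in a nonsymmetric order.
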